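# Differentially Private Mismatch Tracking under Capacity Limits: Sharp Polynomial Rates in Mean Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast diff-DMAC, the private mismatch tracking algorithm of Wu, Zhu, Liu and Guan, converges when the local constraint sets are bounded. The masking noise turns the demand into a random demand, which may lie near or beyond the total capacity. We prove that the iterates converge to the cheapest allocation for the nearest feasible demand. Contrary to the published analysis, the convergence is never linear in mean square. For polytopes, the mean-square error after $k$ steps is $\Theta(\min\{1,\tau/k\}^3)$, where $\tau$ scales the noise on the prices. For general compact convex sets, the error contributed by feasible demands is $o(k^{-1/2})$ and is not $O(k^{-a})$ for any $a>3$. Examples show that every exponent in $(1/2,3]$ occurs, and that infeasible demands can make the convergence arbitrarily slow.

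## I. Introduction

In a distributed resource allocation problem, agents share a demand at minimum total cost while respecting their own capacity limits. Their messages can expose private data, which has motivated differentially private algorithms [2]. Geometrically decaying Laplace noise is attractive for this purpose, since it is compatible with linear mean-square convergence in average consensus [3] and in unconstrained optimization [4]. The same rate is stated for constrained resource allocation in [5] and, with matrix coupling, for diff-DMAC in [1].

The proof in [1] treats the local dual functions as strongly convex. This fails when the local sets are bounded, because the dual gradients are then bounded. The possible loss of dual strong convexity is noted in [6], [7]. The work in [6] proves convergence of the noiseless method under Slater's condition, and states its rate theorem for the unconstrained case. The work in [7] uses a different private algorithm with summable stepsizes and proves almost sure convergence to a neighborhood of the optimum. Neither determines the rate of diff-DMAC.

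Another line of work concerns centralized methods. Under polyhedral constraints, dual ascent is eventually linear because of a local error bound [8]. For linear programs, a slow first phase caused by near-degeneracy is analyzed in [9], and high-probability upper bounds for random programs and games appear in [10], [11]. On infeasible quadratic programs, the augmented Lagrangian method solves the closest feasible problem [12]. These results suggest how a single run of diff-DMAC behaves. They do not give its mean-square error, which turns out to be governed by rare runs.

In this paper, we ask what capacity limits do to the mean-square rate of diff-DMAC. We identify the limit without any feasibility or Slater condition, and bound the rate on feasible demands from both sides for all compact convex sets (Theorems 1 and 2). For polytopes, including the dispatch example of [1], we find the exact order of every moment of the error (Theorem 3). This also shows that the price noise, which [1] proposes to increase because it does not affect the final accuracy, increases the running time proportionally. Finally, we show that the general exponents are sharp (Theorem 4).

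Section II states the problem, and Section III develops the estimates for the algorithm. Sections IV and V treat general and polyhedral constraints, respectively. Section VI gives the examples, and Section VII concludes.

*Notation:* Bold letters stack the agents' vectors. We write $\bar w=\frac1n\sum_iw_i$ and $\check{\mathbf w}=\mathbf w-\mathbf 1_n\otimes\bar w$. Norms are Euclidean or spectral, and $\mathbb E[X;E]=\mathbb E[X1_E]$. Positive constants $c,C$ may change between lines. They may depend on the problem, network, stepsize, initialization and base noise parameters. Unless stated otherwise, they do not depend on $k$, $\tau$, the vector $\nu$ below or the noise realization.

## II. Problem Formulation

Consider
$$\min\ f(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad A\mathbf x:=\sum_{i=1}^nA_ix_i=d,\quad \mathbf x\in\mathcal X=\prod_i\mathcal X_i,\tag{1}$$
where $A_i\in\mathbb R^{m\times p}$ and $d=\sum_id_i$. The set of feasible demands is $K=A\mathcal X$. For $s\in K$, let $\mathbf x^\star(s)$ and $V(s)$ be the solution and value of (1) with demand $s$. Put $V=+\infty$ outside $K$.

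*Assumption 1:* Each $f_i$ is $\varphi$-strongly convex with $L$-Lipschitz gradient. Each $\mathcal X_i$ is compact and convex, and $K$ has nonempty interior.

The response of agent $i$ to a price $\mu$ is $\chi_i(\mu)=\arg\min_{z\in\mathcal X_i}\{f_i(z)-\mu^\top A_iz\}$. From deterministic $x_i(0),\mu_i(0)$ and $y_i(0)=A_ix_i(0)-d_i$, diff-DMAC [1] runs
$$\begin{aligned}
\mu_i(k+1)&=\textstyle\sum_jw_{ij}(\mu_j(k)+\eta_j(k))-\alpha y_i(k),\\
x_i(k+1)&=\chi_i(\mu_i(k+1)),\\
y_i(k+1)&=\textstyle\sum_jw_{ij}(y_j(k)+\zeta_j(k))+A_i(x_i(k+1)-x_i(k)).
\end{aligned}\tag{2}$$
All noise coordinates are independent. Those of $\eta_i(k)$ are $Lap(\tau d_{\eta_i}q_i^k)$ and those of $\zeta_i(k)$ are $Lap(d_{\zeta_i}q_i^k)$, with $d_{\eta_i},d_{\zeta_i}>0$ and $q_i\in(0,1)$. The factor $\tau\ge1$ lets us vary the price noise.

*Assumption 2:* The matrix $\mathcal W=[w_{ij}]$ is doubly stochastic with $\lambda=\|\mathcal W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. With $\ell=\max_i\|A_i\|^2/\varphi$, the stepsize satisfies $0<\alpha\ell\le(1-\lambda)^2/10$.

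Every sufficiently small stepsize satisfies both this condition and those of [1].

*Definition 1:* The *realized demand* is $b=d-\sum_{k\ge0}\sum_i\zeta_i(k)$. Let $\hat b$ be its projection onto $K$, and put $v=b-\hat b$ and $\mathbf x^\infty=\mathbf x^\star(\hat b)$. Define
$$\mathrm{err}_k=\|\mathbf x(k)-\mathbf x^\infty\|,\qquad \mathrm{MSE}(k)=\mathbb E[\mathrm{err}_k^2],\qquad \mathrm{MSE}_K(k)=\mathbb E[\mathrm{err}_k^2;\,b\in K].$$

When $b$ is interior to $K$, $\mathbf x^\infty$ is the limit considered in [1]. Since Laplace noise has full support, $b\notin K$ also has positive probability.

## III. Algorithm Properties

Let $g_i(\mu)=\max_{z\in\mathcal X_i}\{\mu^\top A_iz-f_i(z)\}$. The map $\chi_i$ is Lipschitz, and $r_i=\nabla g_i=A_i\chi_i$ is $\ell$-Lipschitz and cocoercive:
$$\|r_i(\mu)-r_i(\mu')\|^2\le\ell\,(\mu-\mu')^\top(r_i(\mu)-r_i(\mu')).\tag{3}$$
The function $V$ is closed, convex and bounded on $K$, and its conjugate is $\sum_ig_i$. Define the dual gap
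$$D(\mu)=V(\hat b)+\sum_ig_i(\mu)-\mu^\top\hat b.$$
Conjugate duality and strong convexity give the following facts.

- **(D1)** $\inf D=0$. Moreover, $D(\mu)=0\iff\mu\in\partial V(\hat b)\iff\sum_ir_i(\mu)=\hat b$.
- **(D2)** $\nabla D=\sum_ir_i-\hat b$ takes values in $K-\hat b$. Thus $D$ is $C$-Lipschitz and nonincreasing in the direction $v$. Also $\|\nabla D\|^2\le2n\ell D$.
- **(D3)** The stacked response satisfies $\boldsymbol\chi(\mu)=\mathbf x^\star(A\boldsymbol\chi(\mu))$ and
$$D(\mu)=f(\mathbf x^\infty)-f(\boldsymbol\chi(\mu))-\mu^\top(\hat b-A\boldsymbol\chi(\mu))\ge\tfrac\varphi2\|\boldsymbol\chi(\mu)-\mathbf x^\infty\|^2.$$

Fix $\rho\in(\max_iq_i,1)$ and measure the noise by
$$R=1+\|\check{\boldsymbol\eta}(0)\|+\sum_{k\ge1}\rho^{-k}\|\boldsymbol\eta(k)\|+\sum_{k\ge0}\rho^{-k}\|\boldsymbol\zeta(k)\|,\qquad S=R+\|\bar\eta(0)\|.$$
Note that $R$ does not involve $\bar\eta(0)$. With $h=\alpha/n$, averaging (2) gives
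$$\bar\mu(k+1)=\bar\mu(k)-h(A\mathbf x(k)-b)+\xi_k,\qquad \xi_k=\bar\eta(k)+\alpha\sum_{t\ge k}\bar\zeta(t),\tag{4}$$
where $\|\xi_k\|\le CR\rho^k$ for $k\ge1$.

Write $Z=\zeta_1(0)$ and let $\omega$ collect all other noises. Then $b=b'(\omega)-Z$, so a run is determined by the pair $(b,\omega)$.

*Lemma 1:* i) For $a\ge0$ and Borel $\phi\ge0$, we have $\mathbb E[S^a\phi(b)]\le C_a\tau^a\sup_Q\int_Q\phi$, where $Q$ ranges over unit cubes.

ii) There is a constant $R_0$ with the following property. For every $w\in\mathbb R^m$ there is $c_w>0$ such that every Borel set $E\subset\{s:\operatorname{dist}(s,K)\le1\}$ satisfies
$$\mathbb P\big(b\in E,\ R\le R_0\tau,\ \|\bar\eta(0)-\tau w\|\le\tau\big)\ge c_w\operatorname{vol}E.$$

*Proof:* i) Let $S'(\omega)$ be the value of $S$ at $Z=0$. Then $S\le S'+\|Z\|$, and $\mathbb E[S'^a]\le C_a\tau^a$ by Minkowski's inequality. Condition on $\omega$ and sum the exponentially decaying density of $Z$ over unit cubes. This gives $\mathbb E[S^a\phi(b)\mid\omega]\le C_aS'^a\sup_Q\int_Q\phi$.

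ii) Consider the two independent events
$$\|\boldsymbol\eta(0)-\tau\mathbf 1\otimes w\|\le\tau,\qquad \tau^{-1}\sum_{k\ge1}\rho^{-k}\|\boldsymbol\eta(k)\|+\sum_{k\ge0}\rho^{-k}\|\boldsymbol\zeta(k)\|\le R_1,$$
the second evaluated at $Z=0$. For a large constant $R_1$, both have positive probability independent of $\tau$. On their intersection $\|b'\|\le C$, so $b\in E$ forces $\|Z\|\le C$. Hence $R\le R_0\tau$, and the conditional density of $b$ is bounded below on $E$. ∎

The next lemma holds for each run, whether or not $D$ has a minimizer. Put $D_k=D(\bar\mu(k))$, $u_k=\nabla D(\bar\mu(k))$ and
$$B_k(\nu)=R^2+\|\bar\eta(0)-\nu\|^2+kD(\nu).$$

*Lemma 2:* For every realization with $R<\infty$, there is a nonincreasing sequence $U_k\ge c(\|u_k\|^2+\|\check{\boldsymbol\mu}(k)\|^2)$ such that, for all $k\ge1$ and $\nu\in\mathbb R^m$,
$$k^2U_k+kD_k+\max_i\|\mu_i(k)-\nu-khv\|^2\le CB_k(\nu).\tag{5}$$
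If also $\kappa\ge1$ and $D_t\le\kappa\|u_t\|^2$ for all $t\ge k/3$, then, with constants independent of $\kappa$,
$$U_k\le Ck^{-2}B_k(\nu)\exp(-ck/\kappa).\tag{6}$$

*Proof: Step 1 (network error).* Let $\delta=1-\lambda$ and
$$N_k=\ell\|\check{\boldsymbol\mu}(k)\|+\tfrac\delta4\|\check{\mathbf y}(k)\|,\qquad J_k^2=\sum_i\|r_i(\bar\mu(k+1))-r_i(\bar\mu(k))\|^2.$$
For $k\ge1$, (2) yields
$$\begin{aligned}
\|\check{\boldsymbol\mu}(k+1)\|&\le\lambda\|\check{\boldsymbol\mu}(k)\|+\alpha\|\check{\mathbf y}(k)\|+R\rho^k,\\
\|\check{\mathbf y}(k+1)\|&\le\lambda\|\check{\mathbf y}(k)\|+J_k+\ell\|\check{\boldsymbol\mu}(k)\|+\ell\|\check{\boldsymbol\mu}(k+1)\|+R\rho^k.
\end{aligned}$$
We have $(1+\frac\delta4)\lambda+\frac\delta4\le1-\frac\delta2$ and $(1+\frac\delta4)\alpha\ell\le\frac{\delta^2}8$. Hence $N_{k+1}\le(1-\frac\delta2)N_k+\frac\delta4J_k+CR\rho^k$. By convexity of the square,
$$N_{k+1}^2\le(1-\tfrac\delta2)N_k^2+\tfrac\delta4J_k^2+CR^2\rho^{2k}.\tag{7}$$

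*Step 2 (two Lyapunov functions).* Rewrite (4) as
$$\bar\mu(k+1)-\bar\mu(k)=-h(u_k-v+e_k),\qquad\|e_k\|^2\le2nN_k^2+CR^2\rho^{2k}.$$
Let $\Delta_k=u_{k+1}-u_k$, so that $\|\Delta_k\|^2\le nJ_k^2$. Summing (3) over $i$ gives $J_k^2\le-h\ell\,\Delta_k^\top(u_k-v+e_k)$.

Define $\Psi_k=\frac12\|u_k\|^2-v^\top u_k$, which is at least $\frac12\|u_k\|^2$ by (D2). Since $1/(h\ell)\ge10n$,
$$\begin{aligned}
\Psi_{k+1}-\Psi_k&=\Delta_k^\top(u_k-v)+\tfrac12\|\Delta_k\|^2\\
&\le-10nJ_k^2+\|\Delta_k\|^2+\tfrac12\|e_k\|^2\le-9nJ_k^2+nN_k^2+CR^2\rho^{2k}.
\end{aligned}$$
Set $U_k=\Psi_k+\frac{8n}\delta N_k^2+C_1R^2\rho^{2k}$ and $P_k=J_k^2+N_k^2+R^2\rho^{2k}$. For $C_1$ large, (7) gives $U_{k+1}\le U_k-P_k$. Since $\|u_1\|\le C$ and $\|v\|+N_1\le CR$,
$$\sum_{k\ge1}P_k\le U_1\le CR^2.\tag{8}$$
By convexity of $D$, followed by (7),
$$\begin{aligned}
D_{k+1}-D_k&\le-hu_{k+1}^\top(u_k-v+e_k)\\
&\le-h\Psi_{k+1}+\tfrac h2\|\Delta_k-e_k\|^2\le-hU_{k+1}+C_2P_k.
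\end{aligned}$$
Thus $\mathcal L_k=D_k+C_2U_k$ satisfies
$$\mathcal L_{k+1}\le\mathcal L_k-hU_{k+1}.\tag{9}$$

*Step 3 (a moving comparison price).* Let $\nu_k=\nu+khv-\sum_{t\ge k}\xi_t$ and $z_k=\bar\mu(k)-\nu_k$. By (4) and (D2),
$$z_{k+1}=z_k-h(A\mathbf x(k)-\hat b),\qquad D(\nu_k)\le D(\nu)+CR\rho^k.$$
As in the inexact-gradient argument of [13], convexity and smoothness of $g_i$ at $\mu_i(k)$ give
$$(A\mathbf x(k)-\hat b)^\top z_k\ge D_k-D(\nu_k)-\tfrac\ell2\|\check{\boldsymbol\mu}(k)\|^2.$$
Also $\|A\mathbf x(k)-\hat b\|^2\le4n\ell D_k+2nN_k^2$ and $4n\ell h\le1$. Therefore
$$\|z_{k+1}\|^2\le\|z_k\|^2-hD_k+2hD(\nu)+CP_k+CR\rho^k.$$
Summing, with (8) and $\|z_1\|\le\|\bar\eta(0)-\nu\|+CR$, we obtain
$$\|z_k\|^2+\sum_{t=1}^kD_t\le CB_k(\nu).\tag{10}$$

*Step 4 (rates).* By (9), $\sum_{t\ge1}U_t\le U_1+\mathcal L_1/h$. Together with (8) and (10), this gives $k\mathcal L_k\le\sum_{t=1}^k\mathcal L_t\le CB_k(\nu)$. For $k\ge3$ and $j=\lfloor k/3\rfloor$,
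$$hjU_k\le\mathcal L_{2j}\le\mathcal L_j\le CB_k(\nu)/j.\tag{11}$$
These bounds and (10) prove (5).

Under the additional hypothesis, $\mathcal L_t\le(2\kappa+C_2)U_t$ for $t>j$. Then (9) gives $\mathcal L_{2j}\le(1+c/\kappa)^{-j}\mathcal L_j$, which improves (11) to (6). For $k\le2$, both bounds on $U_k$ follow from (8). ∎

We also need the dependence of the price on the realized demand.

*Lemma 3:* For fixed $\omega$, the map $b\mapsto\bar\mu(k)$ is $Ck$-Lipschitz.

*Proof:* Compare two runs whose realized demands are at distance $\beta$. Let $z_k$ be the difference of their mean prices. Let $X_k,Y_k,G_k$ be the norms of the differences of $\check{\boldsymbol\mu}(k)$, $\check{\mathbf y}(k)$ and $(A_ix_i(k))_i$, respectively. Then $z_1=0$, $X_1=0$, $Y_1\le\beta$, and
$$X_{k+1}\le\lambda X_k+\alpha Y_k,\qquad Y_{k+1}\le\lambda Y_k+G_k+G_{k+1}.$$
Writing $|\cdot|$ for the Euclidean norm over times $1,\dots,k$, we get
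$$\ell|X|\le\frac{\alpha\ell}{(1-\lambda)^2}(\beta+2|G|)\le\frac{\beta+2|G|}{10}.\tag{12}$$
By (3), the inner product of $z_k$ with the difference of $A\mathbf x(k)$ is at least $G_k^2/\ell-X_kG_k\ge G_k^2/(2\ell)-\ell X_k^2/2$. Since $2h^2n\le h/(5\ell)$, (4) yields
$$\|z_{k+1}\|^2\le\|z_k\|^2-\tfrac{4h}{5\ell}G_k^2+h\ell X_k^2+2h\beta\|z_k\|+2h^2\beta^2.$$
Summing and using (12) gives $\|z_{k+1}\|^2\le Ck\beta^2+2h\beta\sum_{t\le k}\|z_t\|$. Hence $\max_{t\le k+1}\|z_t\|\le Ck\beta$. ∎

## IV. Convergence Analysis for diff-DMAC

In this section $\tau$ is fixed, and the local sets are arbitrary compact convex sets.

*Theorem 1:* Under Assumptions 1 and 2, $\mathbf x(k)\to\mathbf x^\infty$ and $\mu_i(k)/k\to hv$ almost surely. Moreover,
$$\mathrm{MSE}(k)\to0,\qquad \mathrm{MSE}_K(k)=o(k^{-1/2}).$$

*Proof:* Since each $\chi_i$ is Lipschitz,
$$\mathrm{err}_k\le\|\boldsymbol\chi(\bar\mu(k))-\mathbf x^\infty\|+C\|\check{\boldsymbol\mu}(k)\|.\tag{13}$$
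By (D3) and (5), $\mathrm{err}_k^2\le CB_k(\nu)/k$. Hence $\limsup_k\mathrm{err}_k^2\le C\inf_\nu D(\nu)=0$. The errors are bounded, so $\mathrm{MSE}(k)\to0$. The limit of $\mu_i(k)/k$ follows from (5) with $\nu=0$.

For almost every $b\in K$, the choice $\nu=\nabla V(b)$ is available and has $D(\nu)=0$. Lemma 1 i) then gives
$$\mathrm{MSE}_K(k)\le\frac{C\tau^2}{k}+C\int_K\min\{1,\|\nabla V(s)\|^2/k\}\,ds.$$
On any line, the variation of $V$ within the interior of $K$ is at most $2(\sup_KV-\inf_KV)$. By Fubini's theorem, $\|\nabla V\|$ is integrable on $K$. After multiplication by $\sqrt k$, the integrand above is at most $\|\nabla V\|$ and tends to zero. Dominated convergence completes the proof. ∎

The next result excludes linear convergence for every instance. The idea is that fast convergence inside $K$ would force a unique limiting price on its boundary, where a whole ray of prices is optimal.

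*Theorem 2:* Under Assumptions 1 and 2, $\limsup_kk^a\,\mathrm{MSE}_K(k)=\infty$ for every $a>3$.

*Proof:* Suppose that $\mathrm{MSE}_K(k)=O(k^{-3-2\theta})$ for some $\theta>0$. On $\{b\in K\}$, (4) gives $\|\bar\mu(k+1)-\bar\mu(k)\|\le C\,\mathrm{err}_k+CR\rho^k$. These increments are summable in $L^2$, so $\bar\mu(k)$ converges almost surely on this event. Since $D_k\to0$ by (5), the limit is almost surely $\nabla V(b)$. By Minkowski's inequality,
$$\mathbb E[\|\bar\mu(k)-\nabla V(b)\|^2;\,b\in K]=O(k^{-1-2\theta}).$$

Let $M_j(b,\omega)=\bar\mu(2^j)$ and
$$\Sigma(b,\omega)=\sum_j2^{j(1+\theta)}\|M_j(b,\omega)-\nabla V(b)\|^2.$$
Then $\mathbb E[\Sigma;b\in K]<\infty$. Given $\omega$, the density of $b$ is bounded below on $K$, so $\int_K\Sigma\,db<\infty$ for almost every $\omega$. By Fubini's theorem, some line meets $K$ in a segment $I$ of positive length such that $V$ is differentiable almost everywhere on $I$ and $\int_I\Sigma<\infty$ for almost every $\omega$. Call $\omega$ *good* if this integral and $R$ are finite.

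Fix a good $\omega$. By Lemma 3, the function $\|M_{j+1}-M_j\|$ is $C2^j$-Lipschitz on $I$. If its maximum is $H_j$, it is at least $H_j/2$ on a segment of length at least $c\min\{|I|,2^{-j}H_j\}$. Hence
$$H_j^2\min\{|I|,2^{-j}H_j\}=O(2^{-j(1+\theta)}),$$
so $H_j=O(2^{-j/2}+2^{-j\theta/3})$. Thus $M_j(\cdot,\omega)$ converges uniformly on $I$. The limit is continuous and equals $\nabla V$ almost everywhere, so it is the same for all good $\omega$.

Let $b_0$ be an endpoint of $I$, and let $\nu_0$ be the value of this limit at $b_0$. By continuity, $\sum_ir_i(\nu_0)=b_0$. If $e$ is an outer unit normal of $K$ at $b_0$, then $\nu_0+\Lambda e\in\partial V(b_0)$ for all $\Lambda\ge0$.

Obtain $\omega_\Lambda$ from $\omega$ by adding $\Lambda e$ to every $\eta_i(0)$. This shift preserves null sets, so we can fix $\omega$ such that $\omega_\Lambda$ is good for every integer $\Lambda\ge0$. The shift does not change $R$. Applying (5) to the run $(b_0,\omega_\Lambda)$ with $\nu=\nu_0+\Lambda e$ gives
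$$\|M_j(b_0,\omega_\Lambda)-\nu_0-\Lambda e\|^2\le C\big(R^2+\|\bar\eta(0)-\nu_0\|^2\big),$$
where the right side is evaluated at $(b_0,\omega)$. As $j\to\infty$, the left side tends to $\Lambda^2$. This is impossible for large $\Lambda$. ∎

*Remark 1:* Theorem 2 shows that the linear mean-square rate in [1, Theorem 2] fails under Assumptions 1 and 2. It says nothing against that rate for unconstrained agents, whose dual functions are strongly convex.

## V. Polyhedral Constraints and the Cost of Privacy

In this section every $\mathcal X_i$ is a polytope.

*Theorem 3:* Under Assumptions 1 and 2, for every $a>0$ there are $c_a,C_a>0$ such that, for all $k\ge1$ and $\tau\ge1$,
$$c_a\min\{1,\tau/k\}^{a+1}\le\mathbb E[\mathrm{err}_k^a;\,b\in K]\le\mathbb E[\mathrm{err}_k^a]\le C_a\min\{1,\tau/k\}^{a+1}.$$
In particular, $\mathrm{MSE}(k)=\Theta(\min\{1,\tau/k\}^3)$.

We use Hoffman's bound [14] in the following form. For a polytope $F$ and a linear map $T$ there is a constant $H$ such that, for all $x\in F$ and $s\in TF$, some $x'\in F$ satisfies $Tx'=s$ and $\|x'-x\|\le H\|Tx-s\|$.

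For $s\in K$, define
$$\gamma(s)=\min\{\operatorname{dist}_\infty(s,AF):F\text{ a nonempty face of }\mathcal X,\ s\notin AF\}>0.$$
Parts i)–iii) below are classical in substance; compare [8], [15]. What we need in addition is the explicit radius $\gamma$ and its distribution.

*Lemma 4:*

i) For each $s\in K$, $\partial V(s)$ contains a vector of norm at most $C$.

ii) If $\|\nabla D(\mu)\|<\gamma(\hat b)$, then $D(\mu)\le C\|\nabla D(\mu)\|^2$.

iii) The map $\mathbf x^\star$ is Lipschitz on $K$.

iv) For every unit cube $Q$ and $t>0$, $\operatorname{vol}\{b\in Q:\gamma(\hat b)\le t\}\le Ct$.

*Proof:* i) Hoffman's bound on $\mathcal X$ shows that $V$ is $C$-Lipschitz on $K$. Take a subgradient of its convex Lipschitz extension $s\mapsto\min_{s'\in K}\{V(s')+C\|s-s'\|\}$.

ii) Let $F$ be the face containing $\mathbf x=\boldsymbol\chi(\mu)$ in its relative interior. The hypothesis forces $\hat b\in AF$. Choose $\mathbf x'\in F$ with $A\mathbf x'=\hat b$ and $\|\mathbf x'-\mathbf x\|\le C\|\nabla D(\mu)\|$. Optimality of $\mathbf x$ gives $(\nabla f(\mathbf x)-A^\top\mu)^\top(\mathbf x'-\mathbf x)=0$. Since $f(\mathbf x^\infty)\le f(\mathbf x')$, (D3) yields
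$$D(\mu)\le f(\mathbf x')-f(\mathbf x)-\nabla f(\mathbf x)^\top(\mathbf x'-\mathbf x)\le\tfrac L2\|\mathbf x'-\mathbf x\|^2.$$

iii) By i), every $s\in K$ has the form $A\boldsymbol\chi(\mu)$. Apply ii) and (D3) with any $s_0\in K$ in place of $\hat b$. They give $\|\mathbf x^\star(s)-\mathbf x^\star(s_0)\|\le C\|s-s_0\|$ whenever $\|s-s_0\|<\gamma(s_0)$. The constant is uniform in $s_0$, so the bound extends along every segment of $K$.

iv) The projection onto $K$ and the functions $\operatorname{dist}_\infty(\cdot,AF)$ are piecewise affine with finitely many pieces. Hence $\{\gamma(\hat b)\le t\}\subset\bigcup_j\{0<\phi_j(b)\le t\}$ for a fixed finite family of affine functions $\phi_j$. A nonconstant $\phi_j$ contributes a slab of width at most $Ct$. A constant $\phi_j$ contributes nothing unless $0<\phi_j\le t$, and then $\operatorname{vol}Q\le t/\phi_j$. ∎

*Proof of Theorem 3: Upper bound.* Take $\nu\in\partial V(\hat b)$ from Lemma 4 i), so that $B_k(\nu)\le CS^2$. By (13), Lemma 4 iii) and (5),
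$$\mathrm{err}_k\le C\sqrt{U_k}\le CS/k.$$
Write $\gamma=\gamma(\hat b)$. If $k\gamma>C_3S$ with $C_3$ large, then $\|u_t\|<\gamma$ for all $t\ge k/3$, so Lemma 4 ii) and (6) apply. Thus in all cases
$$\mathrm{err}_k\le\frac{CS}{k}\Big(\exp(-ck)+1_{\{k\gamma\le C_3S\}}\Big).\tag{14}$$
The indicator is at most $(1+C_3S/\tau)^2\phi(b)$, where $\phi(b)=\min\{1,\tau^2/(k\gamma)^2\}$. By Lemma 4 iv),
$$\int_Q\phi\le\int_0^1\frac{C\tau}{k\sqrt y}\,dy\le\frac{C\tau}k.$$
Lemma 1 i) now gives $\mathbb E[\mathrm{err}_k^a]\le C_a(\tau/k)^{a+1}$. For $k\le\tau$, use the boundedness of $\mathcal X$ instead.

*Lower bound.* Let $e$ be the outer unit normal of a facet of $K$, and let $s_{\max}=\max_{s\in K}e^\top s$. There is $t_0>0$ such that, for $t\le t_0$, the slab
$$E_t=\{s\in K:t\le s_{\max}-e^\top s\le2t\}$$
has volume at least $ct$. Let $\Lambda\ge1$ and $t=\min\{t_0,\tau/(\Lambda k)\}$. Consider the event of Lemma 1 ii) with $E=E_t$ and $w=\Lambda e$. Until $\Lambda$ is fixed, no constant below depends on it.

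Take $\nu=\nu_b+\Lambda\tau e$, with $\nu_b\in\partial V(b)$ from Lemma 4 i). By (D2), $e^\top\nabla D\le2t$, so $D(\nu)\le2t\Lambda\tau\le2\tau^2/k$. On our event, therefore, $B_k(\nu)\le C\tau^2$ and $v=0$. By (5),
$$\|\mu_i(k)-\Lambda\tau e\|\le C\tau\quad\text{for all }i.$$

Let $G_i=\max_{z\in\mathcal X_i}e^\top A_iz-e^\top A_ix_i(k)\ge0$. By Hoffman's bound, some maximizer $z$ lies within $CG_i$ of $x_i(k)$. Replacing $x_i(k)$ by $z$ changes the objective $f_i(\cdot)-\mu_i(k)^\top A_i(\cdot)$ by at most $(C_4-\Lambda)\tau G_i$. Fix $\Lambda=C_4+1$. Since $x_i(k)$ minimizes this objective, every $G_i$ is zero.

It follows that $e^\top A(\mathbf x(k)-\mathbf x^\infty)=s_{\max}-e^\top b\ge t$. Thus $\mathrm{err}_k\ge t/\|A\|$ on a subset of $\{b\in K\}$ of probability at least $ct$. Finally, $t\ge c\min\{1,\tau/k\}$. ∎

*Remark 2:* The privacy bound in [1, Theorem 3] has the form $\epsilon_i=\epsilon_i^\star+c_i/\tau$, and $\mathbf x^\infty$ does not depend on $\tau$. This is why [1] lets the price noise tend to infinity. By Theorem 3, the number of iterations needed for $\mathrm{MSE}(k)$ to fall below a small tolerance $\mathrm{tol}$ is
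$$\Theta\big(\tau\,\mathrm{tol}^{-1/3}\big)=\Theta\big((\epsilon_i-\epsilon_i^\star)^{-1}\,\mathrm{tol}^{-1/3}\big).$$
The order of the upper bound on the final error in [1] does survive. If $d\in K$, Lemma 4 iii) gives $\mathbb E\|\mathbf x^\infty-\mathbf x^\star(d)\|^2\le C\,\mathbb E\|b-d\|^2$, with $C$ depending only on the problem.

*Remark 3:* By (14), almost every run converges linearly after the random delay $C_3S/\gamma$. The polynomial rate comes from runs with a long delay. The constant $c_a$ in our lower bound is small when $d$ is many noise scales away from the boundary of $K$. An average over a modest number of simulations can therefore look linear.

## VI. Examples

This section shows that the exponents in Section IV cannot be improved. Fix $\tau$, on which constants may now depend, and any network and stepsize satisfying Assumption 2. Let $m=1$, $x_i=(s,w)$, $A_i=(1\ \ 0)$, and
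$$f_i(s,w)=\tfrac12s^2+\tfrac12(2-w)^2,\qquad \mathcal X_i=\{0\le s\le1,\ 0\le w\le\psi(s)\}.$$
Here $\psi:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $\psi(0)=0$.

*Theorem 4:* i) If $\psi(s)=s^\theta$ with $0<\theta<1$, then
$$\mathrm{MSE}_K(k)=\Theta\big(k^{-(1+2\theta)/(2-\theta)}\big).$$
Thus every exponent in $(1/2,3)$ occurs, and a parabolic boundary gives $4/3$.

ii) For every positive sequence $\varepsilon_k\to0$, some $\psi$ gives $\mathrm{MSE}(k)\ge\varepsilon_k$ for all large $k$.

*Proof:* Put $V_1(s)=\frac12s^2+\frac12(2-\psi(s))^2$ and $\beta=\hat b/n$. Then $K=[0,n]$, $V(s)=nV_1(s/n)$ and $x_i^\infty=(\beta,\psi(\beta))$. The response to $\mu$ is $(r(\mu),\psi(r(\mu)))$, where $r(\mu)$ minimizes $V_1(s)-\mu s$ on $[0,1]$.

i) Direct differentiation gives, on $(0,1]$,
$$|V_1'(s)|\le Cs^{\theta-1},\qquad V_1'(s)\le1-\theta s^{\theta-1},\qquad 0<V_1''(s)\le Cs^{\theta-2}.\tag{15}$$
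Let $\sigma=k^{-1/(2-\theta)}$, so that $k\sigma=\sigma^{\theta-1}\ge1$. We must show that $\mathrm{MSE}_K(k)=\Theta(\sigma^{1+2\theta})$.

For $b\in K$, take $\nu=V_1'(\max\{\beta,\sigma\})$. Then $|\nu|\le Ck\sigma$ and $D(\nu)\le C\sigma^\theta$, so $B_k(\nu)\le CS^2(k\sigma)^2$. By (5) and the monotonicity of $U_t$,
$$|\mu_i(k)|\le CS\sigma^{\theta-1},\qquad U_t\le CS^2\sigma^2\quad(t\ge k/3).\tag{16}$$
If $\beta>1/2$, the choice $\nu=V_1'(\beta)$ also gives $U_t\le CS^2/k^2$ for $t\ge k/3$.

For the lower bound, use Lemma 1 ii) with $w=0$, so that $S\le C$. By (15) and (16), $r(\mu_i(k))\ge c_1\sigma$ for some $c_1\in(0,1)$. With probability at least $c\sigma$ we also have $0<b<nc_1\sigma/2$, and then $\mathrm{err}_k\ge c\sigma^\theta$.

For the upper bound, note that $|r(\mu_i(k))-\beta|\le C\sqrt{U_k}$ and $|s^\theta-\beta^\theta|\le\min\{|s-\beta|^\theta,\beta^{\theta-1}|s-\beta|\}$. Hence
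$$\mathrm{err}_k^2\le C\min\{U_k^\theta,\ \beta^{2\theta-2}U_k\}.$$
Fix a large $C_5\ge1$ and apply Lemma 1 i) in three cases.

- Suppose $\beta\le\min\{\frac12,C_5S\sigma\}$. Then $\mathrm{err}_k^2\le C(S\sigma)^{2\theta}$, and the indicator of this case is at most $C_5^2S^2\min\{1,\sigma^2/\beta^2\}$. Its contribution is $O(\sigma^{1+2\theta})$.
- Suppose $\beta>\frac12$ and $1-\beta\le C_5S/k$. Then $\mathrm{err}_k^2\le CS^2/k^2$. The same argument gives a contribution $O(k^{-3})=O(\sigma^{1+2\theta})$.
- Otherwise $\beta\ge\sigma/2$, and $|r(\bar\mu(t))-\beta|\le\frac12\min\{\beta,1-\beta\}$ for all $t\ge k/3$. Then $\bar\mu(t)=V_1'(r(\bar\mu(t)))$, and (15) gives $D_t\le C\beta^{\theta-2}|u_t|^2$. By (6), the contribution is at most
$$C\sigma^2\int_{\sigma/2}^\infty\beta^{2\theta-2}\exp\big(-c(\beta/\sigma)^{2-\theta}\big)\,d\beta=O(\sigma^{1+2\theta}).$$

ii) By Lemma 1 ii), with positive probability $b\in[-1,0]$ and $S\le C$. On this event $x_i^\infty=(0,0)$, and (5) with $\nu=0$ gives $|\mu_i(k)|\le Ck$.

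Write $x_i(k)=(s,w)$ and $t=k^{-2}$. If $s\ge t$, then $w\ge\psi(t)$. If $s<t$, comparison with the feasible point $(t,\psi(t))$ gives
$$\psi(t)-w\le\tfrac12(2-w)^2-\tfrac12(2-\psi(t))^2\le\tfrac12t^2+|\mu_i(k)|\,t\le C/k.$$
In both cases $\mathrm{err}_k\ge\psi(k^{-2})-C/k$.

Put $a_j=\sup_{k\ge j}(\varepsilon_k^{1/4}+k^{-1/2})$ and
$$\psi(s)=\min\Big\{1,\ \inf_{j\ge1}(a_j+j^2s)\Big\}.$$
This function is concave, nondecreasing and continuous, with $\psi(0)=0$ and $\psi(k^{-2})\ge\min\{1,a_k\}$. Hence $\mathrm{MSE}(k)\ge c\,\varepsilon_k^{1/2}\ge\varepsilon_k$ for large $k$. ∎

## VII. Conclusion

Under capacity limits and a small constant stepsize, diff-DMAC converges to the cheapest allocation for the nearest feasible demand, but never linearly in mean square. For polytopes its error is of exact order $\min\{1,\tau/k\}^3$, which quantifies the running time paid for stronger price noise. For general compact convex sets, the power-law exponents that occur on feasible demands are exactly those in $(1/2,3]$, and no universal rate exists once infeasible demands are included. The dependence of the constants on the network size and topology is not determined here.

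## References

[1] W. Wu, S. Zhu, S. Liu and X. Guan, "Differentially private distributed mismatch tracking algorithm for constraint-coupled resource allocation problems," *IEEE CDC*, 2022; arXiv:2204.07330.

[2] S. Han, U. Topcu and G. J. Pappas, "Differentially private distributed constrained optimization," *IEEE Trans. Autom. Control*, 2017.

[3] E. Nozari, P. Tallapragada and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, 2017.

[4] T. Ding, S. Zhu, J. He, C. Chen and X. Guan, "Differentially private distributed optimization via state and direction perturbation in multiagent systems," *IEEE Trans. Autom. Control*, 2022.

[5] T. Ding, S. Zhu, C. Chen, J. Xu and X. Guan, "Differentially private distributed resource allocation via deviation tracking," *IEEE Trans. Signal Inf. Process. Netw.*, 2021.

[6] J. Zhang, K. You and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, 2020.

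[7] W. Huo, X. Chen, L. Huang, K. H. Johansson and L. Shi, "Differentially private dual gradient tracking for distributed resource allocation," *Automatica*, vol. 182, 112521, 2025.

[8] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. Oper. Res.*, 1993.

[9] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664.

[10] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728.

[11] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636.

[12] A. Chiche and J. C. Gilbert, "How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem," *J. Convex Anal.*, 2016.

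[13] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[15] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Math. Oper. Res.*, 1995.
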